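# Can Offline Reinforcement Learning Always Keep Up With Behavioral Cloning?

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline reinforcement learning (RL) can improve on the policy that collected its data, while behavioral cloning (BC) only copies it. A practitioner would not have to choose between them if some RL method kept this advantage and was never much worse than BC. We ask whether such a method exists. We study a learner's *competitive ratio*: the worst ratio of its suboptimality to that of BC, over all environments and demonstrators.

With equal data, we determine this ratio exactly for every learner. It is the largest factor by which the learner makes a trajectory more likely than BC does, and expert data with a single critical state already gives the worst case. It follows that no learner dominates BC, that a trajectory-level policy constraint is asymptotically optimal for each ratio, and that stitching costs a factor exponential in the horizon.

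A little extra data removes the obstruction. We give a polynomial-time algorithm that, with $n+k$ episodes, is within a factor $1+1/n$ of BC with $n$ episodes on every instance of a given size. For fixed size and coverage its suboptimality is $\tilde O(n^{-1/2}+k^{-1})$, and we show that the term $k^{-1}$ is necessary. Up to logarithms, $\sqrt n$ extra episodes are necessary and sufficient to keep up with BC while learning at the minimax rate.

## 1 Introduction

Given logged episodes with rewards, one can imitate the logged actions or use the rewards to look for something better. Kumar et al. (2022) asked which should be preferred when both methods receive the same amount of data. They found that the two have the same worst-case rate on expert data, and gave conditions that favor RL, including a small number of *critical states*. Such conditions are hard to verify from a dataset. This raises a further question: *is there an offline RL method that is never much worse than BC, whatever the environment and the demonstrator?*

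In a bandit there is. Take two logged pairs $(a,r)$ and $(a',r')$, play $a$ with probability $(1+r-r')/2$, and otherwise play $a'$. This is a form of the proportional imitation rule of Schlag (1998). Its expected reward exceeds that of BC by the variance of the logged arm's mean reward. One might expect a sufficiently cautious planner to do the same in a Markov decision process (MDP).

Our contribution is to show that it cannot, and to quantify the obstruction. We first prove an exact formula for the competitive ratio of any learner (Section 4.1). It implies that a learner that beats BC anywhere loses to BC on some expert instance. We then find the best value attainable with a given ratio, and the exact exponent of the price of stitching on a chain (Section 4.2). Finally, we bound from both sides the number of extra episodes that remove this price (Section 4.3).

## 2 Related Work

The minimax theory of both approaches is well developed. BC is nearly optimal on expert data (Rajaraman et al., 2020; Foster et al., 2024), and pessimistic RL is nearly optimal under single-policy concentrability (Rashidinejad et al., 2021; Li et al., 2024). Ren et al. (2021) and Kumar et al. (2022) treat bounded returns, and Sriraman et al. (2026) treat noisy experts. Two methods with the same worst-case rate can nevertheless fail on different instances, so these results do not answer our question.

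*Can one learner be compared with another on every instance?* Safe policy improvement bounds the loss relative to a baseline, up to an additive error or a failure probability (Thomas et al., 2015; Laroche et al., 2019; Cheng et al., 2022). This gives no ratio when the suboptimality of BC is smaller than the error. Bousquet et al. (2022) obtain exact comparisons between a classifier and itself at different sample sizes.

The closest work is Xiao et al. (2021). They show that in Gaussian bandits no algorithm is within a constant factor of the best minimax algorithm on every instance. Their benchmark changes with the instance. Ours is one fixed algorithm that ignores rewards and is easy to dominate in bandits. To our knowledge, its admissibility in MDPs and the competitive ratio against it have not been studied.

Our lower bounds invert Doob's $h$-transform, which describes a Markov chain conditioned to avoid a set. Counting the extra samples that one procedure needs to match another is the *deficiency* of Hodges and Lehmann (1970). Our algorithm plans under a bound on density ratios, as do Zhan et al. (2022), and tests a candidate against the baseline, as do Thomas et al. (2015). Its analysis uses the second-order exponential inequality of Cesa-Bianchi et al. (2007) and a self-bounding variance argument in the spirit of Ren et al. (2021).

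## 3 Problem Setup and Preliminaries

Fix a finite action set $\mathcal A\supseteq\{1,2\}$. An MDP $M$ has finitely many states, arranged in layers $1,\dots,H$, and a start state $s_1$. Playing $a$ at $s$ produces $(r,s')$ from a finitely supported kernel $P(\cdot\mid s,a)$. Here $s'$ lies in the next layer or is the terminal symbol $\bot$. States are named by their layer and an integer. We assume the following throughout.

**Condition 3.1 (Bounded return).** Rewards are nonnegative, and their sum along any feasible trajectory from any state is less than $1$.

The strict inequality is a normalization that lets us add a small reward to an MDP.

An *instance* $I=(M,\beta)$ is an MDP together with a Markov, possibly stochastic, behavior policy. The dataset $\mathcal D$ consists of $n\ge1$ independent episodes of $\beta$, with rewards. A *learner* $\hat\pi$ is a possibly randomized map from datasets to policies, which may depend on history. It is not told $M$ or $\beta$. With $J$ the expected return and $J^*$ its maximum,
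$$\mathsf{SubOpt}_I(\hat\pi)=J^*-\mathbb E\,J(\hat\pi).$$

As in Kumar et al. (2022), BC plays $\hat\beta(a\mid s)=n(s,a)/n(s)$ at states seen in $\mathcal D$, and plays uniformly elsewhere.

**Definition 3.1 (Competitive learner).** A learner is *$\lambda$-competitive* on a class of instances if $\mathsf{SubOpt}_I(\hat\pi)\le\lambda\,\mathsf{SubOpt}_I(\hat\beta)$ for every $I$ in the class. When no class is named, we mean all instances.

Let $d^\pi(s,a)$ be the probability that $\pi$ plays $(s,a)$, and let $\mu=d^\beta$. The *concentrability coefficient* $C^*$ is the least $C$ such that $d^{\pi^*}\le C\mu$ for some optimal Markov policy $\pi^*$. An *expert instance* is one where $\beta$ is optimal, so that $C^*=1$. Put $\mathrm{gap}(s,a)=V^*(s)-Q^*(s,a)$. We call a state *critical* if any of its actions has a positive gap.

**Notation.** A *path* is a sequence $\tau=(s_1,a_1,\dots,s_m,a_m)$. Let $p^\pi(\tau)$ be the probability that an episode of $\pi$ begins with $\tau$. For a learner, let $\bar p^{\hat\pi}_I=\mathbb E\,p^{\hat\pi}$ be the average over its data and randomness. The performance difference identity reads
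$$J^*-J(\pi)=\sum_\tau p^\pi(\tau)\,\mathrm{gap}(\text{last pair of }\tau).\tag{1}$$
We write $\hat M$ for the empirical MDP, $\hat J$ and $\hat d$ for its values and occupancies, and $\hat\mu(s,a)=n(s,a)/n$. The symbol $\lesssim$ hides universal constants.

## 4 Instance-Wise Comparison of BC and Offline RL

We first give the learner the same $n$ episodes as BC, and then allow it more.

### 4.1 Comparison With Equal Data

By (1), a learner is $\lambda$-competitive if it never makes a path more than $\lambda$ times as likely as BC does. This condition looks far too strong. It limits the learner even when the data overwhelmingly favors a path, and it involves whole paths although (1) depends only on state-action occupancies. It turns out to be necessary.

**Theorem 4.1 (The competitive ratio is a likelihood ratio).** For every $n\ge1$, every learner $\hat\pi$ and every $\lambda\ge1$, the following are equivalent.

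1. $\hat\pi$ is $\lambda$-competitive.
2. $\hat\pi$ is $\lambda$-competitive on expert instances with one critical state.
3. $\bar p^{\hat\pi}_I(\tau)\le\lambda\,\bar p^{\hat\beta}_I(\tau)$ for every instance $I$ and every path $\tau$.

The proof is in Appendices B.1 and B.2. The mechanism is survivorship bias. Any instance can be realized as an expert instance, conditioned on no logged episode reaching its critical state. That event is rare, but it is the only event on which BC can make a mistake, so its probability cancels from the ratio. We then arrange that a chosen path is essentially the only way for BC to reach the critical state.

**Corollary 4.1 (BC is admissible).** If a learner is never worse than BC on expert instances, then its expected return equals that of BC on every instance.

Kumar et al. (2022, Corollary 4.1) find that few critical states favor RL, assuming that every state-action pair has been observed. Without that assumption, one critical state is as hard for our comparison as the general case.

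The proof uses only that BC plays logged actions at seen states and guesses uniformly elsewhere. Theorem 4.1 therefore holds for every baseline with these two properties.

> **Practical Observation 4.1.** With equal data, any gain over BC is paid for on some expert instance.

### 4.2 Comparison of Filtering and Stitching

How much can a $\lambda$-competitive learner gain? Define
$$J_\lambda=\max\{J(\pi):p^\pi\le\lambda p^\beta\}.$$
Let $\hat\pi_\lambda$ solve the same problem for $(\hat M,\hat\beta)$. At deployment it follows the solution until a transition $(s,a,s')$ absent from the data occurs, and follows $\hat\beta$ afterwards.

**Theorem 4.2 (The best competitive learner).** On every instance, every sequence of $\lambda$-competitive learners satisfies $\limsup_{n\to\infty}\mathbb E J(\hat\pi)\le J_\lambda$. The learner $\hat\pi_\lambda$ is $\lambda$-competitive for every $n$, and $\mathbb EJ(\hat\pi_\lambda)\to J_\lambda$ on every instance.

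The proof is in Appendix B.3. In a deterministic MDP, every distribution over feasible episodes comes from a policy. So $J_\lambda$ is the mean return of the best $1/\lambda$ fraction of the demonstrator's episodes. This is the value of filtered BC (Chen et al., 2021) when it replays whole episodes.

Filtering cannot combine good decisions from different episodes. Consider the *chain* $I_H$ with states $s_1,\dots,s_{H+1}$, in which every action moves forward. At each of the first $H$ states, action $1$ pays $1/(2H)$. All other rewards are zero, and $\beta$ is uniform on $\{1,2\}$. Then $C^*=2$ and BC has suboptimality $1/4$.

**Theorem 4.3 (The price of stitching).** Fix $x\in(0,1/2)$ and let $c(x)=\log2+x\log x+(1-x)\log(1-x)>0$. If $\mathsf{SubOpt}_{I_H}(\hat\pi)\le x/2$, then some expert instance $I'$, with $O_x(H)$ states and one critical state, has $\mathsf{SubOpt}_{I'}(\hat\pi)>0$ and
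$$\mathsf{SubOpt}_{I'}(\hat\pi)\ge\frac{e^{c(x)H}}{2|\mathcal A|}\,\mathsf{SubOpt}_{I'}(\hat\beta).$$
The exponent is sharp: for some $\lambda=e^{c(x)H+O_x(\log(H+1))}$, the limiting suboptimality of $\hat\pi_\lambda$ on $I_H$ is at most $x/2$.

The proof is in Appendix B.4. Once $n$ is large, the lower bound applies to every algorithm that is consistent under single-policy concentrability.

> **Practical Observation 4.2.** With equal data, a bounded ratio permits filtering. Stitching over a long horizon costs an exponential ratio, however it is regularized.

### 4.3 Comparison With Extra Data

Now give the learner $n+k$ episodes, while BC keeps $n$. Let $\mathfrak M(S,H)$ be the class of instances with at most $S$ states and at most $H\le S$ layers.

**Theorem 4.4 (Extra episodes suffice).** Let $1\le k\le n$ and $\iota=\log(6nS|\mathcal A|)$. Algorithm 1 runs in polynomial time and is $(1+1/n)$-competitive on $\mathfrak M(S,H)$. On every instance in this class, without knowing $C^*$, it satisfies
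$$\mathsf{SubOpt}(\hat\pi)\lesssim\sqrt{\frac{C^*S|\mathcal A|\iota}{n}}+\frac{C^*SH}{n}+\frac{C^*H^2\iota}{k}.$$

The proof is in Appendix B.5. The competitive guarantee needs no coverage. For a fixed action set and $C^*\ge2$, the leading term is minimax up to logarithms, already for contextual bandits (Rashidinejad et al., 2021).

The extra episodes are used only to count how often the demonstrator leaves the states seen in $\mathcal D$. The main step shows that, conditionally on *any* path of BC, either this count is large or $\mathcal D$ is close to an unbiased sample. This turns an absolute failure probability into one relative to BC's own suboptimality.

**Theorem 4.5 (Extra episodes are necessary).** Suppose a learner with $n+k$ episodes is $\lambda$-competitive on the expert instances in $\mathfrak M(2,2)$, where $\lambda\ge1$. For every $C\ge4\lambda$ there is a one-state instance with $C^*=C$ on which
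$$\mathsf{SubOpt}(\hat\pi)\ge\min\Big\{\frac1{16},\frac{C}{32k}\Big\}.$$

The proof is in Appendix B.6. This bound does not improve with $n$. Thus, for small $\varepsilon$, large $n$ and $C^*\ge8$, the number of extra episodes that a $2$-competitive learner needs for accuracy $\varepsilon$ lies between $\Omega(C^*/\varepsilon)$ and $O(C^*H^2\iota/\varepsilon)$.

> **Practical Observation 4.3.** For fixed size and coverage, about $\sqrt n$ extra episodes let offline RL learn at the minimax rate while staying within a factor $1+1/n$ of BC.

## 5 Discussion

We asked whether offline RL can keep up with BC on every instance. With equal data it can do so only by reweighting BC's trajectories by a bounded factor. With a vanishing fraction of extra data it can also stitch.

The lower bounds concern ratios. They use stochastic experts and events whose probability is exponentially small in $n$, so they do not imply large absolute losses or conflict with additive safety guarantees. We work with finite-horizon episodes, whereas Kumar et al. (2022) analyze independent transitions in discounted MDPs. It remains open whether the factor $H^2\iota$ between Theorems 4.4 and 4.5 can be removed, and whether extra data permits a ratio of exactly one.

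# Appendices

## A Pseudocode

A *stopping policy* plays $a$ at $s$ with probability $\pi(a\mid s)$ and stops with probability $1-\sum_a\pi(a\mid s)$. Its value and occupancy count only what happens before it stops. It has *level $W$* if it plays only logged actions at seen states and $\hat d^\pi\le W\hat\mu$. Define
$$t=5S|\mathcal A|\iota,\qquad \rho=\frac{40H\iota}{k}+\frac{4S}{n},\qquad \epsilon(W)=9\sqrt{\frac{Wt}{n}}+36WH\rho .$$

**Algorithm 1 (Offline RL with a novelty check).** The input is $S$, $H$, the dataset $\mathcal D$, and $k$ extra episodes.

1. Compute $\hat\beta$ and $\hat M$ from $\mathcal D$ alone.
2. Maximize $\hat J(\pi)-\epsilon(W)$ over $W\in\{1,2,4,\dots\}$ with $W\le n$, and over stopping policies $\pi$ of level $W$ that stop at unseen states. Call the maximum $L$.
3. Let $\tilde\pi$ run the maximizer until it stops, and then run $\hat\beta$.
4. Say that the *check passes* if at most $k\rho/2$ extra episodes visit a state unseen in $\mathcal D$.
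5. Return $\tilde\pi$ if the check passes and $L\ge\hat J(\hat\beta)+\epsilon(1)$. Otherwise return $\hat\beta$.

For each $W$, step 2 is a linear program in $\hat d^\pi$.

## B Proofs

### B.1 Hiding an Instance Inside an Expert Instance

Fix an instance $I=(M,\beta)$ with $H$ layers, a path $\tau=(s_1,a_1,\dots,s_m,a_m)$, and $\zeta\in(0,1)$. Let $\omega(s,a)=1$ for the pairs of $\tau$, and $\omega(s,a)=\zeta$ for all other pairs. Put
$$\omega(s)=\Big(\sum_a\frac{\beta(a\mid s)}{\omega(s,a)}\Big)^{-1}\in[\zeta,1],\qquad 
F(\hat\pi)=\sum_{\tau'}\bar p_I^{\hat\pi}(\tau')\prod_{(s,a)\in\tau'}\frac{\omega(s,a)}{\omega(s)},$$
where $\tau'$ ranges over paths ending in $(s_m,a_m)$.

**Lemma B.1.** For every learner and integer $\ell\ge1$, there are $K>0$ and an expert instance $I'$, with one critical state and at most $2(H+\ell)$ additional states, such that
$$\mathsf{SubOpt}_{I'}(\hat\pi)\ge KF(\hat\pi),\qquad 
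\mathsf{SubOpt}_{I'}(\hat\beta)\le K\big(F(\hat\beta)+(2/\zeta)^H2^{-\ell}\big).$$

*Proof.* Let $R(s)$ be the largest feasible return from $s$ in $M$. Choose $g>0$ with $\max_sR(s)+2g<1$, and put $\theta=\zeta/2$. We construct an instance $I'_b$ for each $b\in\mathcal A$.

**New states.** Add corridor states $c_j$ and lock states $l_j$ in layers $2\le j\le H+\ell$, and one state $u=c_{H+\ell+1}=l_{H+\ell+1}$.

- At $c_j$, every action moves to $c_{j+1}$ with reward zero.
- At $l_j$, action $1$ moves to $l_{j+1}$ with reward zero. Every other action terminates with reward $g$.
- At $u$, the episode terminates. Action $b$ pays $g$ and the others pay zero.

The new demonstrator $\beta'$ plays $1$ in the corridor and the lock, and plays $b$ at $u$. Every new state has optimal value $g$.

**Old states.** For $s$ in layer $h$, set $\beta'(a\mid s)=\beta(a\mid s)\omega(s)/\omega(s,a)$. This is a distribution by the definition of $\omega(s)$. Retain the old transitions with probabilities
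$$P'(r,s'\mid s,a)=P(r,s'\mid s,a)\,\omega(s,a)\cdot\begin{cases}\theta/\omega(s'),&s'\ne\bot,\\ \theta^{H-h+1},&s'=\bot.\end{cases}$$
Their total mass $\alpha(s,a)$ lies in $(0,1/2]$. With the remaining probability the process *jumps*. It jumps to $c_{m+1}$ from $(s_m,a_m)$, and to $l_{h+1}$ from every other pair.

**Jump rewards.** Put $V'(s)=R(s)/2+g$ on old states and $V'(\bot)=0$. For a given pair $(s,a)$, let $y\in[0,R(s)+g]$ be the mean of $r+V'(s')$ conditional on not jumping. Let the jump pay
$$\psi=\frac{R(s)/2-\alpha(y-g)}{1-\alpha}.$$
Since $\alpha\le1/2$, we have $0\le\psi\le R(s)+g$. Hence returns from $s$ are at most $R(s)+2g$, and Condition 3.1 holds. Moreover,
$$\alpha y+(1-\alpha)(\psi+g)=V'(s).$$
By backward induction, every action at an old state $s$ has optimal action value $V'(s)$. So $u$ is the only critical state, and $\beta'$ is optimal.

**The data.** For a complete episode without a jump, the factors above telescope. Its probability in $I'_b$ is $\omega(s_1)\theta^H$ times its probability in $I$. Let $U$ be the event that no logged episode jumps. Then $\mathbb P(U)>0$ does not depend on $b$, and given $U$ the dataset has exactly its law under $I$. If $U$ fails, the data contains $(u,b)$ and BC is optimal.

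**The test episode.** Telescoping again, a learner enters the corridor with probability $c_0F(\hat\pi)$ given $U$, where
$$c_0=(1-\alpha(s_m,a_m))\,\theta^{m-1}\omega(s_1)\ge\theta^H.$$
Set $K=g(1-1/|\mathcal A|)\,\mathbb P(U)\,c_0$. Given $U$, the law of the test episode up to and including the action at $u$ does not depend on $b$. Averaging over $b$, the learner's suboptimality is therefore at least $KF(\hat\pi)$. Choose $b$ for which this bound holds.

On $U$, BC guesses at every new state, so it passes through the lock with probability at most $2^{-\ell}$. Its suboptimality is at most $K(F(\hat\beta)+2^{-\ell}/c_0)$ for every $b$. ∎

### B.2 Proof of Theorem 4.1 and Corollary 4.1

Statement 3 implies statement 1 by (1), and statement 1 implies statement 2. Assume statement 2. Letting $\ell\to\infty$ in Lemma B.1 gives $F(\hat\pi)\le\lambda F(\hat\beta)$ for all $I$, $\tau$ and $\zeta$.

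Suppose first that $\beta$ has full support. A pair outside $\tau$ has $\omega(s,a)/\omega(s)\le1$. A pair of $\tau$ has
$$\zeta\,\frac{\omega(s_j,a_j)}{\omega(s_j)}=1-(1-\zeta)\beta(a_j\mid s_j).$$
Every $\tau'\ne\tau$ in the sum defining $F$ contains fewer than $m$ pairs of $\tau$. Therefore, for any learner,
$$\lim_{\zeta\to0}\zeta^mF(\hat\pi)=\bar p_I^{\hat\pi}(\tau)\prod_{j\le m}\big(1-\beta(a_j\mid s_j)\big).$$
The product is positive, which proves statement 3 for such $\beta$. For fixed $M$, both sides of that statement are polynomials in $\beta$, because the learners see only the data. It extends to every $\beta$ by continuity.

For the corollary, take $\lambda=1$. Every path law satisfies
$$\sum_ap(s_1,a)=1,\qquad\sum_ap(\tau,s,a)=p(\tau)P(s\mid\text{last pair of }\tau).\tag{2}$$
By induction on length, $\bar p^{\hat\pi}_I\le\bar p^{\hat\beta}_I$ forces equality. Now apply (1). ∎

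### B.3 Proof of Theorem 4.2

The path laws of policies are exactly the nonnegative solutions of (2). They form a compact polytope on which $J$ is linear. Almost surely $\hat\beta\to\beta$ on the states reachable by $\beta$, so $\bar p^{\hat\beta}_I\to p^\beta$. By Theorem 4.1, every limit point of $\bar p^{\hat\pi}_I$ is at most $\lambda p^\beta$. This proves the upper bound.

A ratio of path probabilities is a product of action-probability ratios and does not depend on the kernel. For $\hat\pi_\lambda$ against $\hat\beta$, this product is at most $\lambda$ until the first unlogged transition, and is constant afterwards. Thus $p^{\hat\pi_\lambda}\le\lambda p^{\hat\beta}$ for every dataset, and $\hat\pi_\lambda$ is $\lambda$-competitive.

For $\lambda=1$ this learner is BC, and convergence was shown above. Let $\lambda>1$. Almost surely the data eventually contains every transition reachable by $\beta$, and $|\hat J-J|\to0$ uniformly over policies that use only those transitions. Take a maximizer for $J_\lambda$ and mix it, at the start of the episode, with $\beta$ of weight $\eta>0$. The mixture's path ratio against $\beta$ is at most $(1-\eta)\lambda+\eta<\lambda$, so it is eventually feasible for the empirical problem. Hence $\liminf J(\hat\pi_\lambda)\ge J_\lambda-\eta$ almost surely. Let $\eta\to0$ and apply Fatou's lemma. ∎

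### B.4 Proof of Theorem 4.3

Let $N$ count the actions other than $1$ in the first $H$ steps, and let $\zeta=x/(1-x)$. The hypothesis says that $\mathbb EN\le xH$ for the learner, so $\mathbb E\zeta^N\ge\zeta^{xH}$ by Jensen's inequality. Choose an action $a$ with
$$\mathbb E\big[\zeta^N\mathbf 1\{a_{H+1}=a\}\big]\ge\zeta^{xH}/|\mathcal A|.$$
Apply Lemma B.1, with $H+1$ layers, to the path with actions $(1,\dots,1,a)$.

All paths share the factor $G=\prod_j\omega(s_j)^{-1}\ge1$. On the chain, the distributions $\hat\beta(\cdot\mid s_j)$ are independent with mean $\beta$. Therefore
$$F(\hat\pi)\ge G\zeta^{xH}/|\mathcal A|,\qquad F(\hat\beta)\le G\Big(\frac{1+\zeta}2\Big)^H.$$
Take $\ell=H+\lceil(H+1)\log_2(2/\zeta)\rceil$. The lemma's error term is then at most $2^{-H}$, which at most doubles the second bound. The lower bound follows from $2\zeta^x/(1+\zeta)=e^{c(x)}$.

For sharpness, let $1/\lambda=\mathbb P(\mathrm{Bin}(H,1/2)\le xH)$. Stirling's formula gives the stated size of $\lambda$. Conditioning $\beta$ on $N\le xH$ shows that $J_\lambda\ge J^*-x/2$, and Theorem 4.2 applies. ∎

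### B.5 Proof of Theorem 4.4

Fix an instance in $\mathfrak M(S,H)$ with state set $\mathcal S$.

#### B.5.1 Evaluation From Perturbed Data

Let $\chi\in\{0,1\}$ and $V\in[0,1]^{\mathcal S}$, with $V(\bot)=0$. For a transition $(s,a,r,s')$, define
$$X=\chi r+V(s'),\qquad q(s,a)=\mathbb E_P[X\mid s,a],\qquad\xi=X-q(s,a).$$
Then $|\xi|\le2$. Call $\mathcal D$ *regular* if, for all $\chi$, $V$ and $v\in[-\frac14,\frac14]^{\mathcal S\times\mathcal A}$,
$$\sum_{\text{transitions in }\mathcal D}\big(v(s,a)\xi-v(s,a)^2\xi^2\big)\le t.$$
Call it *nearly regular* if it differs from a regular dataset in at most $3n\rho$ episodes.

**Lemma B.2.** $\mathcal D$ is regular with probability at least $1-e^{-5H\iota}$.

*Proof.* We have $e^{y-y^2}\le1+y$ for $y\ge-1/2$, and the $\xi$ are martingale differences. For fixed $(\chi,V,v)$, the exponential of the sum thus has mean at most one. The sum exceeds $t-1$ with probability at most $e^{1-t}$.

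Rounding $V$ and $v$ to a grid of mesh $1/(5nH)$ changes the sum by at most one. There are at most $2(5nH+1)^{S|\mathcal A|+S}\le e^{2S|\mathcal A|\iota}$ choices of $\chi$ and grid point. A union bound gives failure probability at most $e^{1-3S|\mathcal A|\iota}\le e^{-5H\iota}$. ∎

**Lemma B.3.** Let $\mathcal D$ be nearly regular and let $\pi$ have level $W$. Consider either of two payoffs: the total reward, or a payment $z(s)\in[0,1]$ made on stopping at $s$. The expected payoffs of $\pi$ in $M$ and $\hat M$ differ by at most $\epsilon(W)$.

*Proof.* Each summand in the definition of regularity has absolute value at most $3\|v\|_\infty$. Replacing an episode removes at most $H$ summands and adds at most $H$. Hence
$$\sum_{\mathcal D}(v\xi-v^2\xi^2)\le t+18\|v\|_\infty Hn\rho.\tag{3}$$

Take $\chi=1$ and $z=0$ for the first payoff, and $\chi=0$ for the second. Let $V$ be the true value function of $\pi$ for that payoff. Then $V$, $X$ and $q$ lie in $[0,1]$. Write $\hat{\mathbb E}$ for expectation under $\pi$ in $\hat M$. By telescoping, the difference to be bounded is $\hat{\mathbb E}\sum_h\xi_h$. Put
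$$\Sigma=\hat{\mathbb E}\sum_h\xi_h^2,\qquad\kappa_1=Wt/n,\qquad\kappa_2=18WH\rho.$$

Let $w=\hat d^\pi/\hat\mu\in[0,W]$ on logged pairs, and $w=0$ elsewhere. For $|f(s,a)|\le1$ and $0<\eta\le1/4$, substitute $v=\eta fw/W$ in (3) and use $w^2\le Ww$. This gives
$$\hat{\mathbb E}\sum_hf(s_h,a_h)\xi_h=\frac1n\sum_{\mathcal D}wf\xi\le\eta\Sigma+\kappa_1/\eta+\kappa_2.\tag{4}$$

To bound $\Sigma$, note that $\xi^2=X^2-q^2-2q\xi$ and $X^2\le V(s')^2+2\chi r$. By Jensen's inequality,
$$V(s)^2\le\sum_a\pi(a\mid s)q(s,a)^2+\Big(1-\sum_a\pi(a\mid s)\Big)z(s)^2.$$
Trajectories of $\hat M$ are feasible in $M$, so their total reward is at most one, and they stop at most once. For either payoff we obtain $\hat{\mathbb E}\sum_h(X_h^2-q_h^2)\le2$. Applying (4) with $f=-q$ and $\eta=1/4$ now yields
$$\Sigma\le2+2(\Sigma/4+4\kappa_1+\kappa_2),\qquad\text{so}\qquad\Sigma\le4+16\kappa_1+4\kappa_2.$$

If $\kappa_1\le1$, apply (4) with $f=\pm1$ and $\eta=\sqrt{\kappa_1}/4$. The resulting bound is at most $9\sqrt{\kappa_1}+2\kappa_2=\epsilon(W)$. If $\kappa_1>1$, the claim is trivial. ∎

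Because the data consists of whole episodes, $\hat d^{\hat\beta}=\hat\mu$, so $\hat\beta$ has level one. Continuing after a stop can only add reward. Thus, on nearly regular data,
$$J(\tilde\pi)\ge L,\qquad|J(\hat\beta)-\hat J(\hat\beta)|\le\epsilon(1).\tag{5}$$

#### B.5.2 The Competitive Ratio

Let $\mathcal E$ be the event that the check passes although $\mathcal D$ is not nearly regular.

**Lemma B.4 (Conditioning on a path of BC).** For every path $\tau$,
$$\mathbb E\big[\mathbf 1_{\mathcal E}\,p^{\hat\beta}(\tau)\big]\le2e^{-3H\iota}\,\mathbb E\,p^{\hat\beta}(\tau).$$

*Proof.* Write $\tau=(s_1,a_1,\dots,s_m,a_m)$. Up to a nonrandom factor, $p^{\hat\beta}(\tau)$ equals $Y=\prod_j\hat\beta(a_j\mid s_j)$. For $\sigma\in\{0,\dots,n\}^m$, let $E_\sigma$ be the event that, for every $j$:

- if $\sigma_j=0$, then $s_j$ is unseen in $\mathcal D$;
- if $\sigma_j>0$, then episode $\sigma_j$ contains $(s_j,a_j)$.

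Then $Y\le\sum_\sigma\mathbf 1_{E_\sigma}$. On each $E_\sigma$ we have $Y\ge\max(n,|\mathcal A|)^{-H}\ge e^{-H\iota}$. There are at most $e^{H\iota}$ choices of $\sigma$, so $\sum_\sigma\mathbb P(E_\sigma)\le e^{2H\iota}\mathbb EY$. It therefore suffices to show that $\mathbb P(\mathcal E\mid E_\sigma)\le2e^{-5H\iota}$ whenever $\mathbb P(E_\sigma)>0$.

Let $Z=\{s_j:\sigma_j=0\}$, and let $\rho_Z$ be the probability that an episode of $\beta$ visits $Z$.

Suppose $\rho_Z>\rho$. Passing requires that at most $k\rho_Z/2$ extra episodes visit $Z$. They are independent of $\mathcal D$, so by Chernoff's bound this has probability at most $e^{-k\rho/8}\le e^{-5H\iota}$.

Suppose $\rho_Z\le\rho$. The event $E_\sigma$ is an intersection of events on individual episodes, so the episodes remain independent given $E_\sigma$. At most $H$ of them are named by $\sigma$. Each of the others is conditioned only on avoiding $Z$. We can therefore generate $\mathcal D$ from an unconditioned dataset by redrawing the named episodes and those that visit $Z$.

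The number redrawn is at most $H+2n\rho\le3n\rho$, except with probability $e^{-n\rho/3}\le e^{-5H\iota}$. Here we used $k\le n$. By Lemma B.2, the unconditioned dataset is regular except with probability $e^{-5H\iota}$. Outside these two events, $\mathcal D$ is nearly regular. ∎

Off $\mathcal E$, the output has value at least $J(\hat\beta)$, by (5) and step 5. On any dataset, $\tilde\pi$ plays logged actions at seen states and agrees with $\hat\beta$ elsewhere. Hence $p^{\tilde\pi}\le n^Hp^{\hat\beta}$. By (1) and Lemma B.4,
$$\begin{aligned}\mathsf{SubOpt}(\hat\pi)&\le\mathsf{SubOpt}(\hat\beta)+\mathbb E\big[\mathbf 1_{\mathcal E}(J^*-J(\tilde\pi))\big]\\&\le\big(1+2n^He^{-3H\iota}\big)\,\mathsf{SubOpt}(\hat\beta)\le(1+1/n)\,\mathsf{SubOpt}(\hat\beta).\end{aligned}$$

#### B.5.3 The Rate

We may assume $8C^*S|\mathcal A|\iota\le n$, since otherwise the bound is trivial. Call a pair *heavy* if $\mu(s,a)\ge8\iota/n$, and *light* otherwise. With probability $1-O(1/n)$, the following three statements hold.

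- $\mathcal D$ is regular, by Lemma B.2.
- Every heavy pair has $\hat\mu\ge\mu/2$, by Chernoff's bound and a union bound.
- The check passes. Indeed, $\mathcal D$ misses some set $Z$ with $\rho_Z>\rho/4$ with probability at most $2^Se^{-n\rho/4}\le e^{-\iota}$. Otherwise the check fails with probability at most $e^{-k\rho/12}\le e^{-\iota}$.

On this event, (5) shows that the output has value at least $L-2\epsilon(1)$. It remains to bound $L$ from below.

Choose a power of two $W\in[4C^*,8C^*]$, and an optimal $\pi^*$ with $d^{\pi^*}\le C^*\mu$. Define a stopping policy $\pi$ that proposes $a\sim\pi^*(\cdot\mid s)$, accepts it with probability $x(s,a)$, and otherwise stops. Set $x=0$ on light pairs. On heavy pairs, proceed forward through the layers and take the largest $x\le1$ for which $\hat d^\pi(s,a)\le W\hat\mu(s,a)$. Then $\pi$ has level $W$.

In $M$, the probability of stopping at a light pair is at most $8C^*S|\mathcal A|\iota/n$. Let $y$ and $\hat y$ be the probabilities of stopping at a heavy pair in $M$ and $\hat M$. Write $d^\pi(s)$ and $\hat d^\pi(s)$ for the probabilities of reaching $s$. Every heavy pair with $x(s,a)<1$ satisfies
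$$\hat d^\pi(s)\pi^*(a\mid s)\ge W\hat\mu(s,a)\ge2C^*\mu(s,a)\ge2d^\pi(s)\pi^*(a\mid s).$$
Multiplying by $1-x(s,a)$ and summing gives $\hat y\ge2y$.

Apply Lemma B.3 with $z(s)$ equal to the conditional probability that a stop at $s$ came from a heavy pair. It gives $\hat y\le y+\epsilon(W)$, so $y\le\epsilon(W)$. Since $\pi$ agrees with $\pi^*$ until it stops, a second application of the lemma yields
$$L\ge\hat J(\pi)-\epsilon(W)\ge J^*-3\epsilon(W)-8C^*S|\mathcal A|\iota/n.$$
Substituting $t$ and $\rho$ proves the bound. ∎

### B.6 Proof of Theorem 4.5

Let $\nu=\min\{1/2,C/(4k)\}$ and $\Delta=\nu/(4(1-\nu))$. In the one-state instance $I$, action $1$ pays $1/2+\Delta$ and every other action pays $1/2$. The demonstrator plays $1$ with probability $1/C$ and otherwise plays $2$, so $C^*=C$. Let $x$ be the probability that the learner plays $1$ on $I$.

For $b\in\mathcal A$, modify the MDP so that action $1$ instead moves, with probability $\nu$ and reward zero, to a new state $u$. There, action $b$ pays $1/4$ and the others pay zero. Every action at the start state now has optimal value $1/2$.

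The new demonstrator plays $b$ at $u$. At the start state it plays $1$ with probability $\alpha=1/(C(1-\nu)+\nu)\le2/C$, and otherwise plays $2$. This is an expert instance. An episode avoids $u$ with probability $1-\alpha\nu$, and conditionally on doing so it has its law under $I$.

Put $K=\frac\nu4(1-1/|\mathcal A|)$. For every $b$, BC has suboptimality $K(1-\alpha\nu)^n/C$. Averaging over $b$ as in Lemma B.1, the learner has suboptimality at least $K(1-\alpha\nu)^{n+k}x$ for some $b$. Since $k\alpha\nu\le1/2$, competitiveness gives
$$x\le\frac\lambda C(1-\alpha\nu)^{-k}\le\frac{2\lambda}C\le\frac12.$$
Therefore $\mathsf{SubOpt}_I(\hat\pi)=(1-x)\Delta\ge\nu/8$, as claimed. ∎
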